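# One Round per Cluster: A Barrier for Graph Clustering with Small Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Ailon, Chen and Xu showed that small planted clusters can be recovered by *peeling*: find the large clusters, delete them, and repeat. Their active algorithm inspects few pairs per node, but may spend a round of interaction on every cluster. We prove that these rounds are unavoidable, even if each node sees its whole neighborhood and may broadcast an arbitrary short summary of it in every round.

Fix edge probabilities $0<q<p<1$. For every fixed $k\ge3$, we show that $k-1$ rounds with $O(\log n)$ bits per node recover $k$ clusters of any sizes above a logarithmic minimum, while $k-2$ rounds require $n^{\Omega(1)}$ bits. For $k$ up to $\operatorname{polylog} n$, the optimal number of rounds is $\Theta(\min\{k,\log\log n\})$ with polylogarithmic messages, and $\Theta(\min\{k,\log n/\log\log n\})$ with polylogarithmically many queries per node. The lower bounds are unconditional. The main tool shows that adding one large random cluster to an arbitrary graph costs every protocol a full round.

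## 1 Introduction

In the planted partition model, $n$ nodes are divided into hidden clusters. Two nodes are joined with probability $p$ if they share a cluster, and with probability $q<p$ otherwise. Ailon, Chen and Xu [1] proved that small clusters do not prevent the recovery of large ones. Deleting the large clusters then exposes smaller ones, and repetition reaches far below the classical size threshold $\sqrt n$. For a constant number of clusters, their active algorithm does this with polylogarithmically many queries per node. Later work improved the admissible sizes and the number of queries [14, 17].

This paper asks whether the *sequential* nature of peeling can be improved. Must one learn the large clusters before collecting useful information about the small ones?

We study the question in a generous model. Each node knows its row of the adjacency matrix. In each round it writes a short message on a public board, computed in any way from its row and the earlier messages. This covers edge queries, degree statistics, block power iteration and sketches of rows.

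Consider one huge cluster and two tiny ones. A node in a tiny cluster learns from its degree that it is special. It does not know which of its $n$ entries point to the other special nodes, so a first round seems to be needed just to name them.

Two things make this intuition unsafe. First, every edge is seen by both endpoints, so messages can be designed to cancel. When $q=0$, such cancellations recover *all* clusters in one round with polylogarithmic messages [2]. Second, a message that is useless when sent may become decodable later. We show that neither effect saves a single round when $0<q<p<1$. Our contributions are as follows.

**(1)** We prove that large clusters mask small ones. If each of the $r$ largest clusters is polynomially larger than everything below it, then $r$ rounds reveal essentially nothing about the graph on the remaining nodes. That graph may be arbitrary.

**(2)** We deduce an exact round hierarchy. For every fixed $k\ge 3$, passing from $k-1$ rounds to $k-2$ raises the necessary message length from logarithmic to polynomial.

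**(3)** For growing $k$, we determine the number of rounds up to a constant factor. A degree-based algorithm stops the hierarchy at $\Theta(\log\log n)$.

**(4)** For active learning with $r\le k-2$ rounds, we show that the optimal number of queries per node is $n^{1/r}$, up to a factor $\operatorname{poly}(k,\log n)$.

The proof of (1) first removes a round when the hidden graph is Erdős–Rényi. We then observe that the error of this simulation can itself be tested by a one-round protocol. Since one round cannot notice a small planted subgraph, the simulation remains accurate with *any* small graph planted in its input.

### 1.1 Previous work

**Small clusters.** Peeling with a convex program is due to [1], which handles $O(\log n/\log\log n)$ clusters. Mukherjee, Peng and Zhang [14] and Zurek and Chen [17] removed the need for gaps between cluster sizes. These papers give no lower bound on the number of stages.

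**Active clustering.** Mazumdar and Saha [12] bound the total number of noisy queries. Rounds have been studied for noiseless queries. Deterministic algorithms with near-optimal total query count can need $\Theta(\log\log n)$ rounds [5], but randomized ones need only a constant number [6]. Our bounds hold for randomized algorithms and limit the work *per node*, as the sampling scheme of [1] does.

**Broadcast lower bounds.** Our model is known as the broadcast congested clique, or distributed sketching. The closest result is that of Assadi, Kol and Zhang [4], building on [3]. They prove that maximal independent set and maximal matching need $\Omega(\log\log n)$ rounds with polylogarithmic messages. We borrow their plan of sampling the first round publicly and the missing inputs privately. Their hard graphs are designed to support this plan, whereas ours are prescribed by the planted model and have only $r+2$ clusters.

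Chen and Grossman [7] prove a planted clique lower bound for directed graphs, where nodes do not share edges. To our knowledge, no round hierarchy was known for planted partitions with boundedly many clusters.

**Tools.** We use conditioning on a random set of variables to reduce correlations [13, 15], rejection sampling [10], hashing of sums (see [16]), and counting common neighbors (see [8]).

## 2 Notation and Setup

Fix $0<q<p<1$. Constants, including those in $O(\cdot)$, may depend on $p$ and $q$. The set $[n]$ is partitioned into at most $k$ clusters $V_1,V_2,\dots$. The adjacency matrix $A$ has independent entries above the diagonal, with mean $p$ inside clusters and $q$ across them. Its row $v$ is $A_v$. Algorithms know $n,k,p,q$.

An *$r$-round protocol with bandwidth $b$* has a public random string $\omega$. In each round, every node $v$ simultaneously writes $b$ bits, determined by $\omega$, $A_v$ and the messages of earlier rounds. The *transcript* consists of $\omega$ and all messages. The output is a function of the transcript. Computation is unrestricted, and private coins can be included in $\omega$.

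Put $\Lambda=k+\log n$ and $g=\lceil C_0k^2\Lambda\rceil$, for a large constant $C_0$. A procedure *solves $k$-clustering* if it recovers, with probability at least $2/3$, every partition into at most $k$ clusters of size at least $g$.

Given a graph $H$ on $[m]$, the random graph $\operatorname{Pad}_N(H)$ is formed in three steps:

1. Add $N$ new nodes.
2. Join two new nodes with probability $p$, and a new node to an old one with probability $q$, all independently.
3. Relabel the $m+N$ nodes uniformly at random.

Thus padding adds one planted cluster.

## 3 Results

**Theorem 1.** *There is a constant $C_1$ such that the following holds. Let $r,b\ge1$ and $m\ge2$. Let $n_1,\dots,n_r$ satisfy*
$$n_t\ge\max\{m_t,\;C_1^{\,r}b\}^{200},\qquad\text{where } m_t=m+\sum_{t<i\le r}n_i .$$
*For a graph $H$ on $[m]$, let $A=\operatorname{Pad}_{n_1}(\cdots\operatorname{Pad}_{n_r}(H)\cdots)$, and let $\iota$ be the resulting embedding of $H$ in $A$. For every $r$-round protocol with bandwidth $b$, the law of $(\iota,\text{transcript})$ is within total variation distance $\sum_t n_t^{-1/100}$ of a law that does not depend on $H$.*

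So even an observer who is told where $H$ lies learns almost nothing about it. Proofs are given in the appendices. Letting $H$ consist of two planted clusters gives the main lower bound.

**Corollary 2.** *Let $n$ be large, let $1\le r\le\frac1{12}\ln\ln n$, and put $x=n^{201^{-r}}$. There are $r+2$ cluster sizes, each at least $x/3$ and summing to $n$, with the following property. Every $r$-round protocol with bandwidth at most $\sqrt x$ recovers a uniformly random partition with these sizes with probability $o(1)$.*

In this range $x\ge e^{\sqrt{\ln n}}$. The instances are easy ones for peeling: at each of the first $r$ stages, one cluster holds almost all remaining nodes, and the others lie far below the square-root threshold.

The next theorem shows that one more round changes the picture.

**Theorem 3.** *The $k$-clustering problem can be solved in polynomial time*

*(a) in $k-1$ rounds with bandwidth $g$;*

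*(b) for every $r\ge1$, in $r$ rounds with bandwidth $O(k^4\Lambda\, n^{2^{1-r}})$.*

For fixed $k$ and $1\le r\le k-2$, the optimal bandwidth is therefore $n^{2^{-\Theta(r)}}$. At $r=k-1$ it falls to $O(\log n)$. Both parts use the following routine, with a public, uniformly random order of the nodes.

> **Algorithm 1: Peel$(S)$**, for $|S|\ge g$.
>
> 1. Let $R$ be the first $g$ nodes of $S$. Put $\tau=(p-q)^2g/(20k)$.
> 2. For distinct $u,v\in S$, compute $c(u,v)=\sum_{w\in R\setminus\{u,v\}}(A_{uw}-q)(A_{vw}-q)$.
> 3. For each $u$ with $\max_v c(u,v)>3\tau$, output $\{u\}\cup\{v:c(u,v)>\tau\}$.

Corollary 2 also constrains other familiar methods. Multiplying $A$ by $d$ adaptively chosen vectors with $w$-bit integer entries is one round of bandwidth $O(d(w+\log n))$. A layer of a graph neural network with $b$-bit node states is one round of bandwidth $b$, even if each node may read all previous states (compare [11]). For fixed $k$, such methods need $k-1$ passes or layers unless they use $n^{\Omega(1)}$ bits per node.

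### 3.1 Partial Observations

An *$r$-round query algorithm with load $b$* chooses, in each round, a set of pairs containing each node at most $b$ times. It then sees the corresponding entries of $A$. This is a special protocol with bandwidth $b$. For constant $k$, each stage of the active algorithm of [1] can be run as one round with polylogarithmic load. In this setting we obtain the exact exponent.

**Theorem 4.** *Let $n$ be large.*

*(a) If $1\le r\le k-2$, every $r$-round query algorithm that solves $k$-clustering has load at least $(n/8g)^{1/r}/(100r)$.*

*(b) In polynomial time, load $16kg$ suffices with $k-1$ rounds, and load $\lceil16kg\,n^{1/r}\rceil$ suffices with $r$ rounds.*

Part (a) does not use the noise. It therefore also shows that constant-round noiseless algorithms, such as those of [6], must query some nodes polynomially often once $k$ is a large enough constant.

Substituting a polylogarithmic budget in Corollary 2 and Theorems 3 and 4 gives the following summary.

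**Corollary 5.** *Fix $a\ge1$ and $a'\ge5a+2$. Let $2\le k\le(\log n)^a$ and $b=\lceil(\log n)^{a'}\rceil$. The optimal number of rounds for $k$-clustering is*

- *$\Theta(\min\{k,\log\log n\})$ with bandwidth $b$;*
- *$\Theta(\min\{k,\log n/\log\log n\})$ with load $b$.*

*The constants may depend on $a'$. If $k\le\frac1{12}\ln\ln n$ and $n$ is large, the optimum is exactly $k-1$ in both models.*

## 4 Discussion

Small clusters do not obstruct the recovery of large ones [1]. Theorem 1 quantifies the opposite direction: each sufficiently large cluster delays access to everything below it by one round. For algorithms with polylogarithmic load, a number of rounds linear in $k$ is necessary throughout the range $k=O(\log n/\log\log n)$ studied in [1].

Our bounds concern access to the data. They say nothing about a centralized convex program that reads all of $A$.

Two questions remain. The bases $2$ and $201$ in our exponents do not match, so the leading constant in $\Theta(\log\log n)$ is open. Also, Theorem 3(b) reads cluster sizes from degrees. This fails in the heterogeneous model of [1], where only $p_{ij}\ge p$ and $q_{ij}\le q$ are assumed. Our lower bounds apply to that model, but it may need more broadcast rounds.

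## A Notation and Conventions

We write $\mathbb H$ for entropy, $\mathbb I$ for mutual information, and "$\varepsilon$-close" for total variation distance at most $\varepsilon$. Besides the chain rule and Pinsker's inequality, we use three standard facts [9].

- **(F1)** The entropy of a prefix-free message is at most its expected length.
- **(F2)** If $U_1,\dots,U_l$ are independent given $F$, then $\sum_i\mathbb I(M;U_i\mid F)\le\mathbb I(M;U_1,\dots,U_l\mid F)\le\mathbb H(M\mid F)$.
- **(F3)** If $x$ is Bernoulli with mean $p$ or $q$, the laws of $W$ given $x=0$ and given $x=1$ are $O(\sqrt{\mathbb I(x;W)})$-close.

**Size.** The induction needs first-round messages of variable length. A protocol has *size* $b\ge1$ if there are $b_1+\dots+b_r\le b$ such that:

- first-round messages are prefix-free, and have expected length (over $\omega$) at most $b_1$ for every node and every fixed row;
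- messages in round $t\ge2$ have $b_t$ bits.

An $r$-round protocol with bandwidth $b$ has size $rb$.

**Planting.** Let $X\sim G(N,\theta)$ with $\theta\in\{p,q\}$, and let $\varphi:[m]\to[N]$ be an independent uniform injection. We obtain $X^H$ by overwriting the graph on $\varphi([m])$ with a copy of $H$.

A one-round protocol has *$m$-planted cost* $b$ if the following holds for every bit string $h$ of length less than $m$, including the empty string. Take a uniform node, give it an i.i.d. Bernoulli$(\theta)$ row, and write $h$ at uniformly random distinct positions of that row. Then its prefix-free message has expected length at most $b$. Size $b$ implies $m$-planted cost $b$.

## B Proof of Theorem 1

### B.1 One round cannot see a planted subgraph

**Lemma 6.** *Let $2\le m\le N/2$. Consider a one-round protocol on $N$ nodes with $m$-planted cost $b$, and let $M$ be its vector of messages. For any graphs $H,H'$ on $[m]$, the laws of $(\omega,\varphi,M)$ on inputs $X^H$ and $X^{H'}$ are $O(m^2\sqrt{b/N})$-close.*

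*Proof.* It suffices to prove the bound $O(\sqrt{b/N})$ when $H$ and $H'$ differ in one pair $\{i,j\}$. Put $R=\varphi([m]\setminus\{i,j\})$ and $Q=[N]\setminus R$. Let $F$ consist of $\omega$, the restriction of $\varphi$ to $[m]\setminus\{i,j\}$, and all entries of $X$ on pairs meeting $R$.

For each $w\in Q$, record three messages: the one it sends on row $X_w$, and the two it sends when the entries of $X_w$ in $R$ are overwritten according to row $i$ or row $j$ of $H$. Call this record $M^*$. Its definition does not involve $\varphi(i)$ or $\varphi(j)$. By the cost assumption and (F1), $\mathbb H(M^*\mid F)\le3b|Q|$.

Given $F$, the entries of $X$ inside $Q$ are independent, and $(\varphi(i),\varphi(j))$ is an independent uniform pair in $Q$. Let $x=X_{\varphi(i)\varphi(j)}$. This bit is independent of $(F,\varphi)$, so (F2) gives
$$\mathbb I(x;F,\varphi,M^*)\le 3b|Q|\Big/\binom{|Q|}2\le\frac{12b}N .$$
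By (F3), the laws of $(F,\varphi,M^*)$ given $x=0$ and given $x=1$ are $O(\sqrt{b/N})$-close.

Conditioning on $x$ has the same effect as overwriting it. Given $x=H_{ij}$, the true messages on $X^H$ can be read from $(F,\varphi,M^*)$. For a node of $Q$ we select the appropriate recorded message, and for a node of $R$ we know its whole row. The same reading rule works for $H'$. ∎

### B.2 Simulating a round on a random subgraph

Let $s$ be large and $T=s^5$. Fix a one-round protocol of size $b\le s$ on $T$ nodes. Run it on $X\sim G(T,q)$, obtaining messages $M$.

Independently choose a uniform ordering $w_1,\dots,w_T$ of the nodes and an index $j\ge0$ with law
$$\pi_j=\frac{2\max\{J-j,0\}}{J(J+1)},\qquad J=\lceil T/2\rceil .$$
Define the following variables.

- $F$ consists of $\omega$, the ordering, $j$, and the rows of $w_1,\dots,w_j$.
- $W=(F,M)$.
- $B$ is the graph on $[s]$ induced by the nodes $u_a=w_{j+a}$, $a\in[s]$.
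- $Y_a$ is the part of the row of $u_a$ outside $\{u_1,\dots,u_s\}$, and $Y=(Y_1,\dots,Y_s)$.

The row of $u_a$ is thus $(B_a,Y_a)$. Given $F$, the variables $B,Y_1,\dots,Y_s$ are independent, and $B\sim G(s,q)$.

Let $P_B$ be the law of $(W,Y)$ given $B$. Let $K_a$ be the law of $Y_a$ given $(W,B_a)$, chosen arbitrarily if the condition has probability zero. The *simulated law* $\widetilde P_B$ draws $W$ from its marginal, ignoring $B$, and then draws each $Y_a$ from $K_a$ independently. Finally, let $\kappa_a(W,B_a)$ be the relative entropy of $K_a$ with respect to the law of $Y_a$ given $F$.

**Lemma 7.** *For $B\sim G(s,q)$, we have $\mathbb E\,\mathrm{TV}(P_B,\widetilde P_B)=O(1/s)$. Under the true joint law of $(W,B)$, we have $\mathbb E\,\kappa_a\le4b$.*

*Proof.* Put
$$D_i=\mathbb I(M;X_{w_{i+1}}\mid\omega,\text{ordering},X_{w_1},\dots,X_{w_i}).$$
Then $D_i\ge0$ and $\sum_iD_i\le Tb$. We have $\pi_i\le4/T$, and $\pi_{i-l}-\pi_i\le8l/T^2$ for $i\ge l$. Hence
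$$\mathbb E\,D_j\le4b,\qquad \mathbb E\,(D_{j+l}-D_j)\le 8lb/T. \tag{1}$$

By the chain rule and symmetry,
$$\mathbb I(M;B,Y\mid F)=\sum_{l=0}^{s-1}\mathbb E\,D_{j+l},\qquad \mathbb I(M;B_a,Y_a\mid F)=\mathbb E\,D_j. \tag{2}$$

The row of $u_a$ has $T-j-1$ independent entries not revealed by $F$, and $B_a$ is a uniform $(s-1)$-tuple of them. A random ordering of these entries contains at least $T/(4s)$ disjoint such tuples. So (F2) gives
$$\mathbb I(M;B_a\mid F)\le\frac{4s}T\,\mathbb E\,D_j\le\frac{16sb}T. \tag{3}$$

Using the conditional independence of $B,Y_1,\dots,Y_s$ given $F$, we obtain
$$\begin{aligned}
\mathbb E\,\mathrm{KL}(P_B\,\|\,\widetilde P_B)
&=\mathbb I(B;W)+\sum_a\mathbb H(Y_a\mid W,B_a)-\mathbb H(Y\mid W,B)\\
&=\mathbb I(M;B,Y\mid F)-\sum_a\mathbb I(M;Y_a\mid B_a,F)\\
&=\sum_{l=0}^{s-1}\mathbb E\,(D_{j+l}-D_j)+\sum_a\mathbb I(M;B_a\mid F).
\end{aligned}$$
The last step uses (2). By (1) and (3), this is at most $20s^2b/T\le20/s^2$. Pinsker's inequality gives the first claim. For the second, $\mathbb E\,\kappa_a=\mathbb I(M;Y_a\mid B_a,F)\le\mathbb E\,D_j\le4b$. ∎

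### B.3 The simulation tests itself

Lemma 7 covers only typical $B$. A graph containing a prescribed $H$ can be extremely atypical, so a change of measure is too costly. The next lemma uses Lemma 6 instead.

Keep the setting of B.2. In $X^H$, let $Z_i$ be the part of row $\varphi(i)$ outside $\varphi([m])$, and let $Z=(Z_1,\dots,Z_m)$.

**Lemma 8.** *Let $m\ge2$ and $m^4\le s$. There is a one-round protocol on $m$ nodes, of size $O(b)$, which on every input $H$ produces a tuple $(\omega,\varphi,Z,M)$ such that:*

*(i) its law is $O\big(m^2\sqrt{(b+\log s)/s}\big)$-close to the true law of this tuple under $X^H$;*

*(ii) $(\omega,\varphi,M)$ depends only on the public string;*

*(iii) $Z_i$ depends only on the public string and the message of node $i$.*

*Proof.* **Step 1: a protocol for $\widetilde P_B$.** Consider $s$ nodes with input $B$. The public string supplies $W$. If $\kappa_a\le s$, node $a$ transmits a sample $Y_a\sim K_a$ by Lemma 10, using the law of $Y_a$ given $F$ as the reference. Otherwise it writes $B_a$, and $Y_a\sim K_a$ is drawn publicly. One extra bit indicates the case. With independent coins for different nodes, $(W,Y)$ has law $\widetilde P_B$.

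Given $(W,B_a)$, the expected length is $O(1+\min\{\kappa_a,s\})$. Let $B\sim G(s,q)$ be independent of $W$. By Lemma 7, the expected length is then $O(1+4b+s\cdot O(1/s))=O(b)$. By Lemma 11, the $m$-planted cost is also $O(b)$.

**Step 2: testing the error.** Under both $P_B$ and $\widetilde P_B$, the variable $F$ has the same law. Given $F$, the probabilities of an outcome $(M,Y)$ under these two laws are, respectively,
$$\Pr(M_{\rm out},Y\mid F)\prod_a\mathbf 1\{u_a\text{ sends }M_{u_a}\text{ on row }(B_a,Y_a)\}$$
and
$$\Pr(M\mid F)\prod_aK_a(Y_a).$$
Here $M_{\rm out}$ lists the messages of the nodes other than $u_1,\dots,u_s$. Those nodes do not see $B$, so neither leading factor depends on $B$.

Let $\rho$ be the first probability divided by the second. It is a product of one factor computable from the board and $s$ factors, the $a$-th of which is known to node $a$.

We extend the protocol of Step 1, within the same round, to test whether $\rho$ is near $1$. Put $\eta=s^{-1/2}$. Each node reports whether its factor is zero, and the test rejects if any of the $s+1$ factors is zero. Otherwise, replace each factor $f$ by the integer $\lfloor(s+1)\eta^{-1}\ln f\rfloor$. The sum $z$ of these integers satisfies
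$$|z\eta/(s+1)-\ln\rho|\le\eta.$$
Test whether $|z|\le2s+2$ by Lemma 12. This test always accepts if $|\ln\rho|\le\eta$, and accepts with probability $O(s^{-2})$ if $|\ln\rho|>3\eta$. The extended protocol has $m$-planted cost $O(b+\log s)$.

Write $e(B)=\mathrm{TV}(P_B,\widetilde P_B)$, and let $\mathrm{rej}(B)$ be the rejection probability. Under $\widetilde P_B$ we have $e(B)=\mathbb E(1-\rho)_+$ and $\mathbb E|1-\rho|\le2e(B)$. Therefore
$$\mathrm{rej}(B)\le4e(B)/\eta,\qquad e(B)\le3\eta+\mathrm{rej}(B)+O(s^{-2}). \tag{4}$$

**Step 3: planting.** For $B\sim G(s,q)$, Lemma 7 and (4) give $\mathbb E\,\mathrm{rej}(B)=O(s^{-1/2})$. Let $B^H$ be $B$ with $H$ planted by a uniform injection $\psi:[m]\to[s]$. The law of $B$ is a mixture of the laws of $B^{H'}$ over $H'$. Applying Lemma 6 to the testing protocol, and then (4), yields
$$\mathbb E\,e(B^H)=O\big(m^2\sqrt{(b+\log s)/s}\big). \tag{5}$$

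**Step 4: the protocol on $m$ nodes.** Draw $\psi$, and all entries of $B^H$ not inside $\psi([m])$, publicly. Node $i$ then knows row $\psi(i)$ of $B^H$, and acts as node $\psi(i)$ in Step 1. For every fixed $H_i$, its expected message length is at most the planted cost, which is $O(b)$.

Set $\varphi(i)=u_{\psi(i)}$. The string $Z_i$ consists of $Y_{\psi(i)}$ and public entries of $B^H$, so (ii) and (iii) hold. If $(W,Y)$ were drawn from $P_{B^H}$, the tuple would have exactly its true law. So (5) gives (i). ∎

### B.4 Eliminating a round

**Proposition 9.** *There are constants $C,N_0$ such that the following holds for $N\ge N_0$, $2\le m\le N^{1/200}$ and $b\le N^{1/200}$. Let $\Pi$ be a protocol on $m+N$ nodes with $r\ge1$ rounds and size $b$. Then there is a protocol $\Pi'$ on $m$ nodes with $r-1$ rounds and size $Cb$ whose output, on every input $H$, is $N^{-1/100}$-close to*
$$(\text{embedding of }H,\ \text{transcript of }\Pi\text{ on }\operatorname{Pad}_N(H)).$$

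*Proof.* Put $s=\lfloor N^{1/21}\rfloor$ and $T=s^5$. For large $N$ we have $m^4\le s$, $2b\le s$ and $T\le N/2$. Let $\varphi$ be the embedding, and call the nodes outside its image *outer*. Let $Z_i$ list the entries between $\varphi(i)$ and the outer nodes, and let $M$ be the first-round messages. We first simulate $\Theta=(\omega,\varphi,Z,M)$.

**Step 1: adding decoys.** Choose $T-m$ outer nodes uniformly, and redraw the entries among them with mean $q$ in place of $p$. Given $\varphi$, regard $(\omega,Z)$ as a public string. The outer nodes then run a one-round protocol of size $b$ on $G(N,p)$. The other first-round messages are determined by $(\omega,\varphi,Z,H)$. By Lemma 6, the redrawing changes the law of $\Theta$ by $O(T^2\sqrt{b/N})=O(\sqrt{b/s})$.

**Step 2: simulating the first round.** The modified graph can be generated as follows.

1. Choose a uniform set $Q$ of $T$ nodes, and a $G(\cdot,p)$ graph on its complement.
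2. For each $w\in Q$, draw independent strings $E_w^p$ and $E_w^q$, indexed by the complement of $Q$, with i.i.d. entries of means $p$ and $q$.
3. On $Q$, place $G(T,q)$ with $H$ planted by a uniform injection $\varphi$.
4. Join $w\in Q$ to the complement using $E_w^q$ if $w\in\varphi([m])$, and using $E_w^p$ otherwise.

Add the choices in items 1 and 2 to the public string. Let every $w\in Q$ send *both* first-round messages that result from $E_w^p$ and $E_w^q$. This defines a one-round protocol of size $2b$ on $T$ nodes, without reference to $\varphi$.

Apply Lemma 8 to it. From $\varphi$, the doubled messages and the public choices, we can read off all first-round messages of $\Pi$, including those of nodes outside $Q$. We thus obtain a simulation of $\Theta$, of size $O(b)$, with properties (ii) and (iii). Including Step 1, its error is
$$O\big(m^2\sqrt{(b+\log s)/s}\big)=O\big(N^{\frac1{100}+\frac1{400}-\frac1{42}}\big),$$
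which is at most $N^{-1/100}$ for large $N$.

**Step 3: the remaining rounds.** If $r=1$, output $(\varphi,\omega,M)$, which requires no communication.

Suppose $r\ge2$. Before speaking, node $i$ knows $Z_i$, and hence the whole row of $\varphi(i)$. It also knows all of $M$. So in the first round of $\Pi'$ it can send its simulation message together with the *second-round* message of $\varphi(i)$ in $\Pi$.

Everyone now knows $Z$. Using public coins, they draw the graph on the outer nodes from its conditional law in the *unmodified* model, given $\omega$, $\varphi$, $Z$ and the outer first-round messages. This law does not involve $H$. If the condition has probability zero, they use any fixed graph.

From this point, all outer messages can be computed publicly. Node $i$ sends the round-$t$ message of $\varphi(i)$ in round $t-1$. The size of $\Pi'$ is $O(b)$.

For fixed $H$, the transcript is obtained from $\Theta$ by the same randomized map as in a true execution. Hence the error does not increase. ∎

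*Proof of Theorem 1.* Take $C\ge1$ and $C_1=\max\{2C,N_0\}$. Apply Proposition 9 for $t=1,\dots,r$, with $N=n_t$ and $m_t$ inner nodes. Before step $t$, the size is at most $C^{t-1}rb\le C_1^rb$, so the hypotheses hold.

The proposition holds for every inner graph. It therefore also holds jointly with a random inner graph and the embedding of $H$ in it, and the errors add. The final protocol has no rounds. It produces all $r$ embeddings and the original transcript from public coins alone, so its output law does not depend on $H$. ∎

## C Proof of Corollary 2

Since $\ln201<6$, we have $201^r\le\sqrt{\ln n}$, and so $x\ge e^{\sqrt{\ln n}}$. Put $\ell=\lfloor x/2\rfloor$ and $m=m_r=2\ell$.

For $t=r,\dots,2$, set $n_t=m_t^{200}$ and $m_{t-1}=m_t+n_t\le m_t^{201}$. Then $m_1^{201}\le x^{201^r}=n$, so $n_1:=n-m_1\ge m_1^{200}$. Also $C_1^r\sqrt x\le m$ for large $n$, because $C_1^r$ is polylogarithmic. Theorem 1 therefore applies, with error at most $r/m^2=o(1)$.

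Let $H$ be a planted partition graph for a uniform bisection of $[m]$. Then $A$ follows the planted model with sizes $n_1,\dots,n_r,\ell,\ell$. Up to error $o(1)$, the pair $(\iota,\text{transcript})$ is independent of the bisection. A correct output together with $\iota$ determines the bisection. So the success probability is at most $2/\binom{2\ell}{\ell}+o(1)=o(1)$. ∎

## D Proof of Theorem 3

Let $\delta=p-q$, and let $V(u)$ be the cluster of $u$.

**Correctness of Peel.** Fix the order and a set $S$. The terms of $c(u,v)$ are independent and lie in $[-1,1]$. A term has mean $\delta^2$ if $u,v,w$ share a cluster, and mean zero otherwise. For large $C_0$, Hoeffding's inequality shows that with probability at least $1-e^{-10\Lambda}$, all distinct $u,v\in S$ satisfy
$$\big|c(u,v)-\delta^2|R\cap V(u)|\cdot\mathbf 1\{v\in V(u)\}\big|<\tau. \tag{6}$$

Assume (6). If $c(u,v)>3\tau$, then $\delta^2|R\cap V(u)|>2\tau$, so the set output for $u$ is exactly $S\cap V(u)$. Every cluster with at least $g/(4k)$ nodes in $R$ is output. At least one such cluster exists.

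**Uniform events.** There are at most $2^k$ unions of clusters. With probability $1-o(1)$, all of the following hold for every nonempty such union $S$.

- **(E1)** Inequality (6) holds.
- **(E2)** For each cluster $V_a\subseteq S$ and each interval $I$ of $S$ in the public order, $|I\cap V_a|$ is at least half its mean, provided that mean is at least $g/(2k)$.
- **(E3)** For each $v\in S$, the estimate $\hat n_v=1+(\deg_S v-q(|S|-1))/\delta$ is within $\sigma=C_2\sqrt{|S|\Lambda}$ of $|V(v)|$.

Here $C_2$ is a large constant. Event (E2) follows from the Chernoff bound for sampling without replacement, and (E3) from Hoeffding's inequality.

**(a)** In each round, the nodes of the remaining set $S$ write their entries in $R$. Peel then removes at least one whole cluster. After $k-1$ rounds, what remains is empty or a single cluster.

**(b)** In each of the first $r-1$ rounds, the nodes of the active set $S$ write their degrees into $S$. Sort the estimates $\hat n_v$, and cut the list at every gap larger than $2\sigma$. By (E3), no cluster is split, and the estimates in each group span at most $4k\sigma$.

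Set aside each group whose smallest estimate is at least $10k\sigma$. The clusters in such a group have sizes within a factor $2$ of each other. Every other cluster has at most $15k\sigma$ nodes. So the new active set has size at most $15k^2\sigma=\sqrt{L|S|}$, where $L=O(k^4\Lambda)$. After $r-1$ rounds, its size is at most $Ln^{2^{1-r}}$.

In the last round, run Peel on all groups that were set aside, in parallel. Each cluster forms at least a $1/(2k)$ fraction of its group, so by (E2) all are found. In the same round, the active nodes write their rows within the active set. Their clusters are then found by repeating Peel, with no further communication. ∎

## E Proof of Theorem 4

**(a)** Put $\beta=(8g/n)^{1/r}$. Suppose the load $b\ge1$ satisfies $rb\beta\le1/100$.

Give the nodes independent levels in $\{0,\dots,r\}$, with $\Pr(\text{level}\ge t)=\beta^t$. Give each node of level $r$ an independent uniform sign. A node's *label* is its level together with its sign, if any. The clusters are the $r+2$ label classes. Each has expected size at least $4g$, so all have size at least $g$ with probability $1-o(1)$.

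Let $S_t$ be the set of nodes of level at least $t$. After round $t$, we reveal $S_t$. We also *expose*, by revealing their labels, both endpoints of every pair queried in that round that lies inside $S_t$.

We claim that, given all information after round $t$, the unexposed nodes of $S_t$ have independent labels, each distributed as the prior conditioned on level at least $t$. This follows by induction. The queries of round $t$ depend only on the past. Revealing $S_t$, and then the labels of the exposed nodes, preserves the product form. These revelations determine whether each queried pair shares a cluster: either both endpoints are exposed, or one lies in a fully known cluster. The answers therefore add no information about the labels.

Suppose $v\in S_{t-1}$ is unexposed before round $t$, and is queried with $u$ in that round. By the claim,
$$\Pr(v\in S_r,\ u\in S_t\mid\text{past})=\beta^{r-t+1}\Pr(u\in S_t\mid\text{past}).$$
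Each $u$ has at most $b$ partners. So the expected number of nodes of $S_r$ first exposed in round $t$ is at most $b\beta^{r-t+1}\cdot n\beta^t=8gb\beta$. Over all rounds, it is at most $0.08g$.

By Markov's inequality, with probability at least $0.98-o(1)$, at most $4g$ nodes of $S_r$ are exposed while $|S_r|\ge6g$. At least $2g$ signs then remain independent and uniform. The success probability is at most $0.02+2^{1-2g}+o(1)$, so the algorithm does not solve $k$-clustering.

**(b)** Let $S$ be the remaining set and $b\ge16kg$ the load. If $|S|\le b$, query all pairs and finish by repeating Peel.

Otherwise, cut $S$ into consecutive blocks with sizes in $[b/8,b/3]$. Call the union of two adjacent blocks a *window*, and query all pairs within windows. This has load at most $b$. In each window, repeat Peel until fewer than $g$ nodes remain. Given the order, at most $n4^k$ sets can arise in a correct execution, so (6) holds for all of them with probability $1-o(1)$.

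Each resulting piece is the intersection of a cluster with a window. Merge intersecting pieces, and accept a merged set if it includes a piece from every window. Every accepted set is then a whole cluster.

By (E2), a cluster of size at least $16g|S|/b$ has at least $g$ nodes in every block, so it is accepted. In particular the largest cluster is accepted, and $k-1$ rounds suffice. Moreover, at most $16kg|S|/b$ nodes remain. If $b\ge16kg\,n^{1/r}$, then at most $n^{1/r}\le b$ nodes remain after $r-1$ rounds, and one more round finishes. ∎

## F Technical Lemmas

### F.1 Rejection sampling

**Lemma 10** (Harsha, Jain, McAllester and Radhakrishnan [10]). *Let $K$ and $K_0$ be laws on a finite set, with $\kappa=\mathrm{KL}(K\|K_0)<\infty$. Given i.i.d. samples $y_1,y_2,\dots$ from $K_0$, a randomized procedure that knows both laws selects an index $i$ such that $y_i\sim K$. In a fixed prefix-free code, $i$ has expected length at most $\kappa+2\log(\kappa+1)+O(1)$.*

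We put both the samples and the procedure's coins in the public string.

### F.2 Planting in a single row

**Lemma 11.** *Let $m^4\le s$ and $d=s-1$. Let $y\in\{0,1\}^d$ have i.i.d. Bernoulli$(q)$ entries. Obtain $y'$ by writing a fixed string of fewer than $m$ bits at uniformly random distinct positions of $y$. Then every $f:\{0,1\}^d\to[0,s]$ satisfies $\mathbb Ef(y')=O(\mathbb Ef(y)+1)$.*

*Proof.* Suppose the string has $l_1$ ones and $l_0$ zeros. At a point of weight $t$, the likelihood ratio of $y'$ to $y$ is
$$\frac{(t)_{l_1}\,(d-t)_{l_0}}{(d)_{l_0+l_1}\,q^{l_1}(1-q)^{l_0}},$$
where $(t)_l$ is the falling factorial. If $|t-qd|\le d/m$, this is at most $(1+O(1/m))^m=O(1)$. By Hoeffding's inequality, the weight of $y'$ falls outside this range with probability $O(e^{-\Omega(s/m^2)})=O(1/s)$. ∎

### F.3 Testing a sum of integers

**Lemma 12.** *Suppose $s$ nodes hold arbitrary integers $z_1,\dots,z_s$, an observer holds an integer $z_0$, and $z=z_0+\dots+z_s$. With fresh public coins and one message of $O(\log s)$ bits per node, the observer can always accept when $|z|\le2s+2$, and accept with probability $O(s^{-2})$ otherwise.*

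*Proof.* Let $\alpha$ be public and uniform on $[0,1]$. Node $a$ sends $\alpha z_a\bmod1$ to precision $s^{-4}$. The observer then knows $\alpha z\bmod1$ to within $s^{-3}$. It accepts if its estimate is within $s^{-3}$ of $\alpha c$ modulo $1$, for some integer $c$ with $|c|\le2s+2$.

If $|z|\le2s+2$, it accepts with $c=z$. Otherwise each $\alpha(z-c)$ is uniform modulo $1$, so it accepts with probability at most $(4s+5)\cdot4s^{-3}$. ∎
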